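# ON SHRINKAGE M-ESTIMATORS OF LOCATION UNDER GROSS ERRORS

Claude

*Autonomous unpublished manuscript*

*Key Words and Phrases: Admissibility; gross error neighbourhood; James-Stein rule; least favourable bias; M-estimation; maximum risk; shrinkage estimation.*

## ABSTRACT

Componentwise M-estimators of a $p$-variate location, with bounded monotone scores, are compared with their shrinkage versions by the maximum asymptotic quadratic risk over a gross error neighbourhood of radius $r/\sqrt n$. For every $r>0$, the M-estimator can be dominated by a function of itself if and only if $p\ge d+3$, where $d$ is the dimension spanned by its least favourable biases. For a diagonal loss matrix $d=p$, so the Stein effect disappears in every dimension. For $p\ge3$ and $r\to0$, the least increase in maximum risk needed to approximate a given rapidly decaying shrinkage rule is found, with sharp constants. Exact results are also given. For example, under diagonal loss and with a single gross error, no function of the odd-sample componentwise median dominates it in maximum risk, provided that risk is finite.

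## 1. INTRODUCTION

The mean of a normal sample is inadmissible under quadratic loss in three or more dimensions [Stein (1956), James and Stein (1961)]. The phenomenon extends to other location families [Brown (1966)] and, asymptotically, to regular parametric models [Hansen (2016)]. Saleh and Sen (1984) established it for M-estimators of location. They chose bounded scores as a protection against gross errors, but computed the risks without such errors. Recent dominance results allow corrupted normal observations with centred noise [Fathi et al. (2022)] or sub-Gaussian perturbations [Ivolgina et al. (2025)]. Gross errors in the sense of Huber (1964), however, produce a bias of unknown direction. We ask whether the gain from shrinking an M-estimator survives these errors and, when it does not, what it costs to retain it.

Let $F$ be a distribution on $\mathbb R^p$ whose marginals are symmetric about 0. We assume throughout that $F$ has a positive continuous density with finite Fisher information, and write $F_\theta=F(\cdot-\theta)$. As in Rieder (1994), let $X_1,\dots,X_n$ be independent with distribution

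$$G_n=(1-rn^{-1/2})F_{\theta_n}+rn^{-1/2}H_n,\qquad \theta_n=n^{-1/2}\lambda, \tag{1.1}$$

where $r>0$ and $H_n$ is unknown. The pivot of the shrinkage is 0. For a positive definite $Q$ put $\|x\|_Q^2=x'Qx$. The *maximum asymptotic risk* of estimators $T=\{T_n\}$ is

$$\rho(T;\lambda)=\sup_{\{G_n\}}\ \lim_{a\to\infty}\ \limsup_{n\to\infty}E\min\{a,\ n\|T_n-\theta_n\|_Q^2\}. \tag{1.2}$$

Dominance refers to (1.2) as a function of $\lambda$. A competitor therefore need not be better for each contamination separately.

The answer depends on an integer $d$, $1\le d\le p$, defined in Section 2, where the problem is reduced to a normal model. Section 3 shows that a function of the M-estimator can dominate it exactly when $p-d\ge3$. In a wider model, in which the uncontaminated law may also vary locally, the same criterion holds among all estimators. Section 4 finds, for $p\ge3$ and $r\to0$, the least increase in maximum risk which buys a fixed gain at the pivot smaller than the James-Stein gain. It is of order $r^p$, of order $r^{2p-2}$, exponentially small, or zero, according as $p-d$ is 0, 1, 2 or larger. The Saleh-Sen estimator pays at least a multiple of $r^2$. Section 5 treats functions of the M-estimator at a fixed sample size, and Section 6 contains some remarks.

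Trading maximum risk for a gain at a point goes back to Hodges and Lehmann (1952) and Bickel (1983); Armstrong et al. (2023) treat a scalar problem with an unknown bias. Our lower bounds use the method of Blyth (1951), in the form associated with Brown (1971), and our upper bounds use the identity of Stein (1981).

## 2. THE ESTIMATORS AND THEIR LIMITING RISKS

For $j=1,\dots,p$, let $\psi_j$ be odd and nondecreasing, with $\psi_j(x)=s_j>0$ for $x>c_j$. Let it be the sum of an absolutely continuous function and a step function with finitely many jumps. Put $\psi(x)=(\psi_1(x_1),\dots,\psi_p(x_p))'$ and $M_{nj}(t)=\sum_i\psi_j(X_{ij}-t)$. The M-estimator $\hat\theta_n$ has components

$$\hat\theta_{nj}=\tfrac12\big(\sup\{t:M_{nj}(t)>0\}+\inf\{t:M_{nj}(t)<0\}\big). \tag{2.1}$$

The marginal densities $f_j$ are bounded, continuous and positive. Let

$$\gamma_j=\int f_j\,d\psi_j,\quad \Gamma=\mathrm{Diag}(\gamma_j),\quad \Sigma=\int\psi\psi'\,dF,\quad \nu=\Gamma^{-1}\Sigma\Gamma^{-1},$$

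and let $q$ be the smallest characteristic root of $Q\nu$. Saleh and Sen (1984) estimate $\Sigma$ by the mean product matrix $S_n$ of the residual scores, and $\gamma_j$ by a difference quotient of $M_{nj}$. With the resulting $\hat\nu,\hat q$ and with $\mathcal L_n=n^{-1}M_n(0)'S_n^-M_n(0)$, their estimator is

$$\hat\theta_n^S=I(\mathcal L_n\ge\varepsilon)\,(I-c\hat q\mathcal L_n^{-1}Q^{-1}\hat\nu^{-1})\hat\theta_n,\qquad \varepsilon>0,\quad 0<c<2(p-2). \tag{2.2}$$

For continuous scores, the $H_n$ in (1.1) are arbitrary. If $\psi_j$ has a jump, we require that the $j$th marginal of $H_n$ give vanishing mass to every sequence of intervals shrinking to the jump point.

We also consider the *wide model*. Here $F_{\theta_n}$ in (1.1) may be replaced by any $F_n$ at Hellinger distance $O(n^{-1/2})$ from $F$ such that $\int\psi(x-\theta_n)\,dF_n=0$. Thus the estimand is the M-functional of the uncontaminated law, which need not be exactly symmetric. The corresponding supremum in (1.2) is denoted by $\rho^+$.

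In either model, uniformly for bounded $t$,

$$n^{-1/2}\{M_{nj}(\theta_{nj}+n^{-1/2}t)-M_{nj}(\theta_{nj})\}=-\gamma_jt+o_p(1). \tag{2.3}$$

Indeed, the variance of the left side tends to 0. In its mean, $F$ contributes $-\gamma_jt+o(1)$, $F_n-F$ contributes $o(1)$ by the Cauchy-Schwarz inequality, and $H_n$ contributes $o(1)$. Uniformity follows from monotonicity. By the central limit theorem, $Y_n=n^{1/2}\hat\theta_n$ then satisfies

$$Y_n-\lambda-b_n\Rightarrow N_p(0,\nu),\qquad b_n=r\Gamma^{-1}\int\psi(x-\theta_n)\,dH_n .$$

The possible limits of $b_n$ fill a box, and the limiting model is

$$Y\sim N_p(\lambda+b,\nu),\qquad b\in B=\prod_{j=1}^p[-rs_j/\gamma_j,\ rs_j/\gamma_j]. \tag{2.4}$$

Write $\bar\rho(\delta;\lambda)=\sup_{b\in B}E\|\delta(Y)-\lambda\|_Q^2$. We call $T$ *M-based* if $n^{1/2}T_n=\delta(Y_n)+o_p(1)$ under all the above sequences, for an almost everywhere continuous $\delta$. Passing to subsequences along which $b_n$ converges, we obtain

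$$\rho(T;\lambda)=\rho^+(T;\lambda)=\bar\rho(\delta;\lambda). \tag{2.5}$$

Since $S_n\to\Sigma$ in probability, (2.3) gives $\hat\nu\to\nu$ in probability and $\mathcal L_n=Y_n'\nu^{-1}Y_n+o_p(1)$. Hence (2.2) and the preliminary test estimator based on $\mathcal L_n$ are M-based.

Next, for an arbitrary $T$ there is a measurable $\delta$ such that

$$\rho^+(T;\lambda)\ge\bar\rho(\delta;\lambda)\quad\text{for all }\lambda. \tag{2.6}$$

To see this, let $dP_{n,\mu}=(1+n^{-1/2}\mu'\Gamma\Sigma^{-1}\psi)\,dF$. This family is differentiable in quadratic mean, with information $\nu^{-1}$. Given $\lambda$ and $b\in B$, put $\mu=\lambda+b$. Choose $H$ with bounded $F$-density, carried by $\{|x_j|>c_j+1\text{ for all }j\}$, such that $r\Gamma^{-1}\int\psi\,dH=b$. For large $n$,

$$F_n^0=(P_{n,\mu}-rn^{-1/2}H)/(1-rn^{-1/2})$$

is a distribution with $F$-density $1+O(n^{-1/2})$, and

$$n^{1/2}\int\psi(x-\theta_n)\,dF_n^0\to\Gamma(\mu-\lambda-b)=0 .$$

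Adding $t_n'\psi\,dF$, for a suitable $t_n=o(n^{-1/2})$, makes this integral vanish exactly. The resulting $G_n$ belongs to the wide model, and $G_n^n-P_{n,\mu}^n\to0$ in total variation.

We may suppose $\rho^+(T;\cdot)$ finite somewhere. By contiguity and Le Cam's third lemma, a subsequence of $n^{1/2}T_n$ then converges in law under every $P_{n,\mu}$. Such limits are the laws of a single randomized statistic in the model $N_p(\mu,\nu)$ [van der Vaart (1998, Theorem 7.10)]. Averaging over the randomization and using Jensen's inequality proves (2.6).

For the M-estimator itself, (2.5) is the constant

$$\rho_M=\mathrm{Tr}(Q\nu)+\beta^2,\qquad \beta^2=\max_{b\in B}\|b\|_Q^2 .$$

The maximizers are vertices of $B$; we call them the *least favourable biases*. Let $K$ be their convex hull and $L$ their linear span, and put

$$d=\dim L,\qquad m=p-d. \tag{2.7}$$

These integers do not depend on $r$. If $Q$ is diagonal, all vertices are least favourable and $d=p$. For almost every $Q$, only one pair $\pm b$ is, and $d=1$. Block diagonal matrices give all intermediate values.

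## 3. ASYMPTOTIC ADMISSIBILITY RESULTS

In this section and the next we multiply $Y,\lambda,b,\delta$ by $\nu^{-1/2}$ and replace $Q$ by $\nu^{1/2}Q\nu^{1/2}$. Then $\nu=I$, $q$ is the smallest root of $Q$, and $B$ is $r$ times a fixed symmetric polytope. The letters $C,\kappa$ denote positive constants, independent of $r$, which may change from line to line.

Let $P$ be the orthogonal projection on $L^\perp$. Let $A$ be the restriction of $PQ^{-1}$ to $L^\perp$, and put $J=(\det A)^{1/2}$ and $|x|_*^2=x'Q^{-1}x$. Define

$$h(y)=\max_{b\in K}b'y,\qquad V=\int_Le^{-h(z)}dz=d!\ \mathrm{vol}_d\{z\in L:h(z)\le1\}. \tag{3.1}$$

Then $h(y)=h(y-Py)$, $\nabla h\in K=-K$ almost everywhere, and $h(z)\ge\kappa r|z|$ on $L$. Also, $V$ is a constant multiple of $r^{-d}$.

Write a rule as $\delta(y)=y-Q^{-1}v(y)$. With $\mu=\lambda+b$,

$$E_\mu\|\delta(Y)-\lambda\|_Q^2=\mathrm{Tr}\,Q+\|b\|_Q^2+D(\mu,b),\qquad D(\mu,b)=E_\mu\{|v|_*^2-2v'(Y-\mu+b)\}. \tag{3.2}$$

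The *excess* of $\delta$ is $e(\delta)=\sup_\lambda\bar\rho(\delta;\lambda)-\rho_M$. If it is finite, $E_\mu|v|^2$ is bounded in $\mu$. Since $D$ is affine in $b$,

$$D(\mu,b)\le e(\delta)\quad\text{for all }\mu\in\mathbb R^p,\ b\in K. \tag{3.3}$$

Consider first the limit $\delta^S$ of (2.2). Its field $v$ is bounded and equals $cq\,y/|y|^2$ for $|y|^2\ge\varepsilon$. Hence, uniformly for bounded $b$,

$$D(\mu,b)=-2cq\,b'\mu/|\mu|^2+O(|\mu|^{-2}).$$

Take $b$ least favourable and $\mu=-tb/|b|^2$, with $t$ a large constant. This gives

$$e(\delta^S)>0\ \text{ for all } r>0,\qquad e(\delta^S)\ge\kappa r^2\ \text{ for } r\le1. \tag{3.4}$$

We turn to general rules of finite excess. Let $g>0$ be integrable with $\log g$ Lipschitz, let $b(\mu)\in K$ be measurable, and put $\xi=\nabla\log g-b$. If $\phi$ is the standard normal density, integration by parts gives

$$\int(y-\mu+b(\mu))\,\phi(y-\mu)g(\mu)\,d\mu=-\int\xi(\mu)\,\phi(y-\mu)g(\mu)\,d\mu .$$

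Insert this in (3.2) and complete the square. For any number $e$,

$$\int\Big\{\big[e-D(\mu,b(\mu))\big]+E_\mu|v+Q\xi(\mu)|_*^2\Big\}\,g\,d\mu=\int\big(e+\|\xi\|_Q^2\big)\,g\,d\mu. \tag{3.5}$$

By (3.3), both terms in braces are nonnegative if $e\ge e(\delta)$. The choice $g=\exp(-|\mu|/R)$, $b=0$, with $R\to\infty$, shows that always $e(\delta)\ge0$.

The use of (3.5) is that $b(\mu)$ can cancel the part of $\nabla\log g$ lying in $L$. For the remaining directions we use the following functions on $L^\perp$:

$$u=1\ \ (m=0),\qquad u=\exp(-|x|_*/R)\ \ (m=1),\qquad u=\frac1\ell\log\Big(1+\frac{R^2}{a^2+|x|_*^2}\Big)\ \ (m=2), \tag{3.6}$$

where $\ell=\log(1+R^2/a^2)$. Put $\mathcal I(u)=\int\nabla u'A^{-1}\nabla u$. Then

$$\begin{aligned}m=1:&\quad \textstyle\int u^2=R/J,&&\mathcal I(u)=1/(JR),&&|\nabla\log u|\le C/R;\\ m=2:&\quad \textstyle\int u^2\le CR^2/\ell^2,&&\mathcal I(u)\le4\pi/(J\ell),&&|\nabla\log u|\le C/a.\end{aligned} \tag{3.7}$$

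For $m=2$, put $s=|x|_*^2$, so that $dx$ becomes $\pi\,ds/J$. The integrand of $\mathcal I(u)$ is at most $4\ell^{-2}R^2/\{(a^2+s)(a^2+R^2+s)\}$, and the last bound follows from $\log(1+z)\ge z/(1+z)$.

Suppose that $m\le2$ and $e(\delta)=0$. Take $g=\exp(-h(\mu))\,u^2(P\mu)$ and $b=-\nabla h$, with $a=1$ and $e=0$. Then $\xi=2\nabla\log u$, and the right side of (3.5) is at most $CV\mathcal I(u)$, which tends to 0 as $R\to\infty$. Also $u\to1$ and $\xi\to0$ pointwise. Fatou's lemma gives

$$\int\exp(-h(\mu))\,E_\mu|v|_*^2\,d\mu=0,$$

so $v=0$ almost everywhere.

For the converse, let $v$ be bounded and locally Lipschitz, with bounded divergence. Stein's identity, $E_\mu v'(Y-\mu)=E_\mu\,\mathrm{div}\,v$, yields

$$E_\mu\|\delta(Y)-\lambda\|_Q^2-\rho_M\le E_\mu S[v],\qquad S[v]=|v|_*^2-2\,\mathrm{div}\,v+\Omega(v), \tag{3.8}$$

where $\Omega(v)=\max_{b\in B}(\|b\|_Q^2-\beta^2-2b'v)$. This maximum is attained at a vertex, and a vertex which is not least favourable has $\|b\|_Q^2\le\beta^2-\kappa r^2$. Hence there are constants $\kappa_0,C_0>0$ such that

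$$\Omega(v)=2h(v)\ \text{ if }|v|\le\kappa_0r,\qquad \Omega(v+w)\le\Omega(v)+C_0r|w|. \tag{3.9}$$

If $m\ge3$, take

$$v(y)=\frac{cq\,Py}{a^2+|Py|^2},\qquad 0<c\le2(m-2),\quad a\ge\frac{cq}{2\kappa_0r}. \tag{3.10}$$

Then $v\in L^\perp$ and $|v|\le\kappa_0r$, so $\Omega(v)=0$ and

$$S[v]\le-2cqma^2/(a^2+|Py|^2)^2<0 .$$

As $B$ is compact, $\bar\rho(\delta;\lambda)<\rho_M$ for every $\lambda$. Together with (2.5) and (2.6), this proves the following.

**THEOREM 1.** *Let $r>0$, under the assumptions of Sections 1 and 2.*

*(i) If $p\le d+2$, no M-based estimator dominates $\hat\theta_n$ with respect to $\rho$, and no estimator at all dominates it with respect to $\rho^+$. This holds for every $p$ when the loss matrix in (1.2) is diagonal.*

*(ii) If $p\ge d+3$, the M-based estimator defined by (3.10), which uses $r,\Gamma,\nu$, has $\rho=\rho^+<\rho_M$ at every $\lambda$.*

*(iii) For every $p\ge3$ and every $Q$, the estimator (2.2) fails to dominate $\hat\theta_n$.*

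## 4. THE PRICE OF SHRINKAGE

Let $p\ge3$ and $r\to0$. We determine the excess needed to approximate a rule $\delta_0=y-Q^{-1}v_0$ which improves on $Y$ when there are no gross errors. We assume that $v_0(y)=a_0(y)y$, with $a_0\not\equiv0$ locally Lipschitz, and that

$$0\le a_0(y)\le C(1+|y|)^{-p},\qquad |v_0|_*^2\le2\,\mathrm{div}\,v_0\ \text{ a.e.} \tag{4.1}$$

By the divergence theorem, the *flux* $\Phi=2\int\mathrm{div}\,v_0$ is finite, and it is positive. An example is

$$v_0(y)=\frac{cq\,y}{\eta+|y|^2+\eta|y|^p},\qquad \eta>0,\quad 0<c<2(p-2). \tag{4.2}$$

Its divergence is $cq\{p\eta+(p-2)|y|^2\}/(\eta+|y|^2+\eta|y|^p)^2$, so (4.1) holds. As $\eta\to0$, its uncontaminated gain at $\lambda=0$ tends to the James-Stein gain

$$\Delta_S=2cq-c^2q^2\,\mathrm{Tr}(Q^{-1})/\{p(p-2)\}>0 .$$

We shall show that the price of $\delta_0$ is $\mathcal E_m(\{\Phi+o(1)\}/V)$, where

$$\mathcal E_0(\alpha)=\alpha,\quad \mathcal E_1(\alpha)=\Big(\frac{J\alpha}4\Big)^2,\quad \mathcal E_2(\alpha)=\exp\Big(-\frac{16\pi}{J\alpha}\Big),\quad \mathcal E_m=0\ \ (m\ge3). \tag{4.3}$$

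*The lower bound.* Since $e(\delta)\ge0$, we may take $m\le2$. Suppose that, along a sequence $r\to0$, rules $\delta_r=y-Q^{-1}v_r$ satisfy

$$e(\delta_r)\le e_r:=\mathcal E_m(\Phi_1/V)$$

for a fixed $\Phi_1>0$. In (3.6) take $R=2e_r^{-1/2}$ if $m=1$, and take $R=e_r^{-1/2}$, $a=r^{-2}$ if $m=2$. Then $\zeta=2\nabla\log u$ is uniformly $O(r^2)$. With $t=1-r^{1/2}$, put

$$g=\exp(-th(\mu))\,u^2(P\mu),\qquad \xi=Q^{-1}A^{-1}\zeta,\qquad b=-t\nabla h+\zeta-\xi .$$

Since $P\xi=\zeta$, the vector $\zeta-\xi$ lies in $L$. Being $O(r^2)$, it lies in $r^{1/2}K$ for small $r$, so $b\in K$. Moreover $\nabla\log g-b=\xi$ and $\|\xi\|_Q^2=\zeta'A^{-1}\zeta$. The right side of (3.5), with $e=e_r$, is therefore

$$t^{-d}V\Big\{e_r\int u^2+4\mathcal I(u)\Big\}\le\Phi_1+o(1). \tag{4.4}$$

Here the term in braces is $e_r$ for $m=0$ and $4e_r^{1/2}/J$ for $m=1$. For $m=2$ it is at most $C/\ell^2+16\pi/(J\ell)$, with $\ell\sim16\pi V/(J\Phi_1)$.

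On the left side of (3.5), $g\to1$ pointwise, and the nonnegative expression in braces equals

$$e_r+2E_\mu v_r'(Y-\mu+b+\xi)+\|\xi\|_Q^2 .$$

Suppose that $v_r\to v_0$ in measure on bounded sets. Since $E_\mu|v_r|^2$ is bounded, this expression tends to $2E_\mu\,\mathrm{div}\,v_0$, whose integral over $\mu$ is $\Phi$. By Fatou's lemma,

$$\Phi_1\ge\Phi. \tag{4.5}$$

Suppose instead only that $\bar\rho(\delta_r;0)\le\rho_M-\Delta$ for a fixed $\Delta>0$. By (3.2) with $\mu=b=0$, we have $2E_0v_r'Y\ge\Delta-\beta^2$, and so

$$\liminf E_0|v_r|_*^2\ge\Delta^2/(4\,\mathrm{Tr}\,Q).$$

Keep only the second term on the left of (3.5), and average it over $\pm\mu$. Since $\phi(y-\mu)+\phi(y+\mu)\ge2\exp(-|\mu|^2/2)\,\phi(y)$, Fatou's lemma now gives

$$\Phi_1\ge(2\pi)^{p/2}\Delta^2/(4\,\mathrm{Tr}\,Q). \tag{4.6}$$

*The upper bound.* Fix $\tau>1$, and now put

$$R=r^{-3/4},\qquad \alpha=\tau^d\Phi/V,\qquad e_r=\mathcal E_m(\tau\alpha).$$

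We construct $v=v_1+v_2+v_3$ with $S[v]\le e_r$. The first term cuts off $v_0$. The second spreads the resulting loss along $L$, and the third spreads it along $L^\perp$.

Let $\chi$ be smooth, radial and nonincreasing, equal to 1 for $|y|\le R$ and to 0 for $|y|\ge2R$, with $|\nabla\chi|\le C/R$. Put

$$v_1=\chi\exp\{C_0r(|y|-2R)\}\,v_0,\qquad \sigma=-2v_0'\nabla\chi .$$

Then $\sigma$ is Lipschitz, vanishes for $|y|\ge 2R$, and satisfies $0\le\sigma\le CR^{-p}$. Also $\int\sigma=2\int\chi\,\mathrm{div}\,v_0$ tends to $\Phi$ from below. The factor multiplying $v_0$ lies in $[0,1]$ and $v_0$ points outward, so (4.1) gives

$$|v_1|_*^2-2\,\mathrm{div}\,v_1\le\sigma-2C_0r|v_1|. \tag{4.7}$$

Next define, for $z\in L\setminus\{0\}$,

$$W(z)=\frac{\tau^d}{2V}\,z\int_1^\infty s^{d-1}\exp\{-\tau(s-1)h(z)\}\,ds .$$

Then $|W(z)|\le C(|z|^{1-d}+r^{d-1})$. The divergence in $z$ of $zs^{d-1}\exp\{-\tau h(sz)\}$ is $\partial_s[s^d\exp\{-\tau h(sz)\}]$. Hence, away from the origin,

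$$2\,\mathrm{div}\{\exp(-\tau h)W\}=-\tau^dV^{-1}\exp(-\tau h).$$

The right side integrates to $-1$ and the field $\exp(-\tau h)W$ decays exponentially. So the flux of $2W$ through a sphere shrinking to 0 tends to 1. Since $W'\nabla h=h(W)$, we obtain, as distributions on $L$,

$$2\,\mathrm{div}\,W=\iota+2\tau h(W)-\tau^d/V,$$

where $\iota$ is the unit mass at 0. Put

$$v_2(y)=\int_LW(z)\sigma(y-z)\,dz,\qquad U(x)=\frac{\tau^d}V\int_L\sigma(x+z)\,dz\quad(x\in L^\perp).$$

The field $v_2$ is Lipschitz and $L$-valued, and $|v_2|\le CR^{1-p}=o(r)$. Since $h$ is sublinear,

$$-2\,\mathrm{div}\,v_2\le-\sigma-2\tau h(v_2)+U(Py). \tag{4.8}$$

The function $U$ is Lipschitz and vanishes for $|x|>2R$. It satisfies $0\le U\le Cr^dR^{-m}$, $\int U\le\alpha$ and $\int U\sim\alpha$.

It remains to find $v_3(y)=w(Py)$, with values in $L^\perp$, such that

$$|w|_*^2-2\,\mathrm{div}\,w\le e_r-U,\qquad \sup|w|=o(r). \tag{4.9}$$

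For $m=0$, $U$ is a number at most $\alpha$, and we take $w=0$. For $m\ge1$, let $\mathcal G$ be the Green function of $e_r-4\,\mathrm{div}\,A^{-1}\nabla$ on $L^\perp$. Put $u=\mathcal G*U$ if $m\le2$ and $u=\frac12+\mathcal G*U$ if $m\ge3$, and let $w=-2A^{-1}\nabla u/u$. Then $u$ is positive and twice continuously differentiable, and

$$|w|_*^2-2\,\mathrm{div}\,w=4\,\mathrm{div}(A^{-1}\nabla u)/u=e_r-U/u .$$

It suffices to check that $u\le1$ and $|\nabla u|/u=o(r)$.

(a) For $m=1$, $\mathcal G(x)=\frac14Je_r^{-1/2}\exp(-e_r^{1/2}|x|_*/2)$. Thus $u\le1/\tau$ and $|\nabla u|/u\le Ce_r^{1/2}=O(r^{p-1})$.

(b) For $m=2$, $\mathcal G(x)=(J/8\pi)\,\mathsf K_0(e_r^{1/2}|x|_*/2)$. The Bessel function $\mathsf K_0$ satisfies

$$\mathsf K_0(s)=\log^+(1/s)+O(1),\qquad |\mathsf K_0'(s)|\le\min\{1/s,\ C(1+1/s)\mathsf K_0(s)\}.$$

The first relation gives $u\le1/\tau+o(1)$ everywhere, and $u=1/\tau+o(1)$ for $|x|\le r^{-2}$. The second gives $|\nabla u|\le Cr^d/R$ everywhere, and $|\nabla u|/u\le C(e_r^{1/2}+r^2)$ for $|x|>r^{-2}$.

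(c) For $m\ge3$, $\mathcal G$ is a multiple of $|x|_*^{2-m}$. Thus $\mathcal G*U\le Cr^dR^{2-m}$ and $|\nabla u|\le Cr^dR^{1-m}$.

This proves (4.9) for small $r$. Since $v_2$ and $v_3$ are uniformly $o(r)$, we have, using (3.9),

$$|v|_*^2\le|v_1|_*^2+|v_3|_*^2+o(r)(|v_1|+|v_2|),\qquad \Omega(v)\le2h(v_2)+C_0r|v_1| .$$

Adding (4.7), (4.8) and (4.9), we find for small $r$ that

$$S[v]\le e_r-\{C_0r-o(r)\}|v_1|-\{2(\tau-1)h(v_2)-o(r)|v_2|\}\le e_r .$$

By (3.8), the excess is at most $e_r$. Since $rR\to0$, $v\to v_0$ uniformly, so the maximum risk at each $\lambda$ tends to the uncontaminated risk of $\delta_0$. Letting $\tau\downarrow1$ slowly, and using (4.2) and (4.6) for part (ii), we arrive at the following.

**THEOREM 2.** *Let $p\ge3$, $m=p-d$ and $r\to0$ in the limiting model (2.4).*

*(i) Let $\delta_0$ satisfy (4.1). Every family $\delta_r\to\delta_0$, in measure on bounded sets, has*

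$$e(\delta_r)\ge\mathcal E_m(\{\Phi-o(1)\}/V).$$

*There are continuous rules $\delta_r\to\delta_0$, uniformly, with*

$$e(\delta_r)\le\mathcal E_m(\{\Phi+o(1)\}/V).$$

*(ii) Fix $0<\Delta<\Delta_S$, and let $\Pi(r)$ be the infimum of $e(\delta)$ over all rules with $\bar\rho(\delta;0)\le\rho_M-\Delta$. For small $r$,*

| $p-d$ | Price of the gain $\Delta$ |
|---|---|
| $0$ | $\Pi(r)\asymp r^p$ |
| $1$ | $\Pi(r)\asymp r^{2p-2}$ |
| $2$ | $\log\{1/\Pi(r)\}\asymp r^{2-p}$ |
| $\ge3$ | $\Pi(r)=0$ |

By (2.5), the upper bounds are attained by M-based estimators. By (2.6), the lower bounds in (ii) apply to all estimators in the wide model. When the loss matrix in (1.2) is diagonal, (3.1) gives $V=(\det\nu)^{1/2}\prod_j\{2\gamma_j/(rs_j)\}$ in terms of the original $\nu$. The price in (i) is then

$$\{1+o(1)\}\ \Phi\,(r/2)^p\,s_1\cdots s_p\,(\det\Sigma)^{-1/2}. \tag{4.10}$$

## 5. EXACT RISK RESULTS

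We return to the original coordinates and fix $n$ and $1\le k<n/2$. Let $n-k$ *good* observations be drawn independently from $F_\theta$, and let the others be $\theta+y_1,\dots,\theta+y_k$. Here $y=(y_{ij})$ is an arbitrary nonrandom $k\times p$ matrix. Put $Z(y)=\hat\theta_n-\theta$ and

$$\mathcal R(\delta;\theta,y)=E\|\delta(\hat\theta_n)-\theta\|_Q^2,\qquad \mathcal R_M(y)=E\|Z(y)\|_Q^2 .$$

The measurable function $\delta$ may depend on $F,n,k$. We assume $\sup_y\mathcal R_M(y)<\infty$, which holds, for example, if $F$ has second moments.

The component $Z_j$ depends on $y$ only through its $j$th column. It is nondecreasing and translation equivariant in the data, and hence continuous. Since $k<n-k$, it lies within $c_j$ of the range of the good errors. For each sample it is therefore constant in $y_{ij}$ near $+\infty$ and near $-\infty$, and we may allow infinite entries. By Fatou's lemma for $\mathcal R$ and dominated convergence for $\mathcal R_M$, the risk inequalities in Theorem 3 extend from finite to infinite entries.

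The following lemma takes the place of (3.5).

**LEMMA.** *Let $P_1,\dots,P_N$ be distributions on $\mathbb R^p$ with finite second moments, whose means span $\mathbb R^p$ and add up to 0. Suppose that*

$$\int\|\delta(\theta+z)-\theta\|_Q^2\,dP_i(z)\le\int\|z\|_Q^2\,dP_i(z)\quad\text{for all }\theta,\ i. \tag{5.1}$$

*Then $\delta(x)=x$ almost everywhere.*

*Proof.* Let $\omega_i(dz)=z\,P_i(dz)$, numbered so that the first $p$ means form a basis, with determinant $D_0$. Regard $\mathbf W=(\omega_1,\dots,\omega_p)$ as a matrix over the commutative algebra of finite signed measures under convolution. Define

$$\tau_i=D_0^{-1}\det\mathbf W\quad(i>p),\qquad (\tau_1,\dots,\tau_p)'=-D_0^{-1}\,\mathrm{adj}(\mathbf W)*\sum_{i>p}\omega_i .$$

By Cramer's rule, $\sum_i\tau_i*\omega_i=0$. Total mass is multiplicative and the means add up to 0, so each $\tau_i$ has total mass 1.

Let $\bar\tau=\sum_i|\tau_i|$. Choose $R$ so that the restriction $\bar\tau_R$ of $\bar\tau$ to $\{|z|>R\}$ has mass at most $1/16$. With $g_0(x)=\exp(-a|x|)$, put

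$$g=\sum_{l\ge0}8^l\,\bar\tau_R^{*l}*g_0 .$$

Then $g$ is positive, bounded and integrable, $\bar\tau_R*g\le g/8$, and $\log g$ is $a$-Lipschitz. For small $a>0$,

$$|\tau_i*g-g|\le\big\{(e^{aR}-1)\,\bar\tau(\mathbb R^p)+\tfrac18+\tfrac1{16}\big\}g\le g/2 .$$

Thus $g_i=\tau_i*g$ is positive and integrable, and $\sum_ig_i*\omega_i=0$.

Write $\delta(x)=x+w(x)$. By (5.1), $\int|w(\theta+z)|^2dP_i$ is bounded in $\theta$, so Fubini's theorem applies. Integrate (5.1) against $g_i(\theta)$ and sum over $i$. The cross term is $2\int w'Q\sum_i(g_i*\omega_i)\,dx=0$, which leaves

$$\int\|w\|_Q^2\sum_i(g_i*P_i)\,dx\le0 .$$

Hence $w=0$ almost everywhere. ∎

Suppose that $EZ_j(y)\ne0$ for every $j$. By marginal symmetry, changing the sign of the $j$th column of $y$ changes the law of $Z_j$ to that of $-Z_j$. The $2^p$ sign changes give laws whose means are the vertices of a nondegenerate centred box, and the Lemma applies to these laws.

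A column with all entries $+\infty$ always gives a nonzero mean. Indeed, $Z_j(+\infty)\ge Z_j(-\infty)$, and their means are opposite. The inequality is strict when the good errors are divided equally between two distant points $\pm t$, with one at 0 if $n-k$ is odd. By continuity and the positivity of the density, it is strict with positive probability.

For a comparison of maximum risks, let $Q$ be diagonal. By compactness, choose the $j$th column to maximize $EZ_j^2$, for each $j$. All $2^p$ sign changes then maximize $\mathcal R_M$, so it suffices to find maximizers with $EZ_j\ne0$. We do so in two cases.

(a) *The median, $n$ odd.* Let $\bar n=(n+1)/2$ and $t>0$. Let $N$ be binomial with parameters $n-k$ and $\int_t^\infty f_j\le\frac12$. After a sign change, the column has $l\le k/2$ negative entries, and

$$P(|Z_j|>t)\le P(N\ge\bar n-k+l)+P(N\ge\bar n-l).$$

For the column $+\infty$ there is equality, with $l=0$. The right side at $0$ exceeds that at $l$ by

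$$P(\bar n-k\le N<\bar n-k+l)-P(\bar n-l\le N<\bar n).$$

This is nonnegative, because $i\mapsto n-k-i$ maps the first range onto the second, and the first lies below $(n-k)/2$. Hence the column $+\infty$ is a maximizer.

(b) *General scores, $r\sqrt n\le k\le n/4$, $n$ large.* Assume that $F$ has a finite moment of some order $a>0$. Let $t_y$ be the point at which $EM_{nj}(\theta_j+t)$ changes sign; it is bounded uniformly in $n,k,y$. The mean score of a good observation has derivative $-\int f_j(x+t)\,d\psi_j(x)$. This is bounded, and bounded away from 0 on compact sets. The inequality of Hoeffding (1963) therefore gives

$$P(|Z_j-t_y|>t)\le2\exp\{-\kappa n\min(t,1)^2\}.$$

For large $t$, the event $|Z_j|>t$ requires at least $n/4$ good errors of modulus at least $t-c_j$. Its probability is thus at most $2^n(Ct^{-a})^{n/4}$. Consequently, for large $n$,

$$\sup_{k,y}\ n^2E(Z_j-t_y)^4\le C. \tag{5.2}$$

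Suppose that, along a subsequence, maximizers have mean 0 and $k/\sqrt n\to r_1\in[r,\infty]$. If $r_1=\infty$, then $nEZ_j^2=n\,\mathrm{Var}\,Z_j$ is bounded for the maximizers. But $\sqrt n\,t_y\to\infty$ for the column $+\infty$, which contradicts maximality.

If $r_1<\infty$, let $N_n$ be the sum of the good scores at $\theta_j$, divided by $\gamma_j\sqrt n$. Let $\varphi_n(x)$ be the point at which

$$t\mapsto x-t+(\gamma_j\sqrt n)^{-1}\sum_{i\le k}\psi_j(y_{ij}-t/\sqrt n)$$

changes sign. The last term is bounded and nonincreasing, so $\varphi_n$ is 1-Lipschitz and $\varphi_n(x)-x$ is bounded. By (2.3) for the good observations and by (5.2), $\sqrt nZ_j-\varphi_n(N_n)\to0$ in mean square. The maximizers therefore satisfy

$$nEZ_j^2=\mathrm{Var}\,\varphi_n(N_n)+o(1)\le\nu_{jj}+o(1).$$

For the column $+\infty$ the limit is $\nu_{jj}+(r_1s_j/\gamma_j)^2$, again a contradiction.

We have proved the following.

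**THEOREM 3.** *Let $p\ge1$ and $1\le k<n/2$, let $F$ and $\psi$ be as in Sections 1 and 2, and suppose $\sup_y\mathcal R_M(y)<\infty$.*

*(i) For any $Q$, if $\mathcal R(\delta;\theta,y)\le\mathcal R_M(y)$ for all $\theta$ and $y$, then $\delta(x)=x$ almost everywhere.*

*(ii) For diagonal $Q$, the same conclusion follows from the weaker hypothesis*

$$\sup_y\mathcal R(\delta;\theta,y)\le\sup_y\mathcal R_M(y)\quad\text{for all }\theta,$$

*in each of the following cases:*

- *$n$ is odd and $\hat\theta_n$ is the componentwise median;*
- *$F$ has a finite moment of positive order, $r\sqrt n\le k\le n/4$, and $n\ge n_0(F,\psi,r)$, where $r>0$ is arbitrary.*

## 6. SOME GENERAL REMARKS

Far from the pivot, the James-Stein gain is of order $|\lambda|^{-2}$, while a bias pointing toward the pivot adds a loss of order $r/|\lambda|$. Theorem 1 shows that for diagonal loss no other form of shrinkage avoids this. In fact, when $d=p$, (3.5) exhibits $Y$ as a *proper* Bayes rule: $\mu$ has density $\exp(-h)/V$ and $b=-\nabla h(\mu)$. The widening of the model is not responsible for the loss of the Stein effect, since by (2.5) that effect is present in the wide model when $r=0$.

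Shrinkage may still be worth using. For diagonal loss, any fixed fraction less than one of the James-Stein gain at the pivot can be kept at a price of order $r^p$, against at least $\kappa r^2$ for (2.2). The last three rates in (4.3) arise from a weakly coupled Schrödinger operator on $L^\perp$. The behaviour of such operators in one and two dimensions was found by Simon (1976). What is particular to our problem is that gross errors remove $d$ dimensions and leave the coupling constant $\Phi/V$.

Sections 3 and 4 use only that $B$ is a nonzero symmetric polytope. For instance, let $Q$ be diagonal, and suppose that some, but not all, components in (2.4) are known to be free of bias. Then $Y$ can be dominated exactly when there are at least three such components.

Finally, we note the limits of these results. The gross errors are not allowed to depend on the good observations. The improved rules use $r$, $\Gamma$ and $\nu$, and in Section 4 the limit in $n$ is taken before the limit in $r$. Theorem 3 concerns functions of $\hat\theta_n$ only, and we have not settled its part (ii) for general scores when $k=o(\sqrt n)$.
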